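# On a Short Proof of the Discrimination Risk Bounds for Mean Aggregation Feature Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean aggregation imputation fills in missing node features by repeated averaging. Subramonian, Chang and Sun bound the resulting gap between two group means in terms of a contraction coefficient and the maximal deviation of the initial features. We show that their bounds follow in a few lines from the maximum principle alone, with a smaller error term, when the maximal deviation is the range of the features. This is the quantity that the last step of their argument controls. Their definition can also be read as the spread within groups. Under that reading the theorem is false on a path with three nodes. We determine exactly when it remains true for all initial features, and give a short proof in all of those cases.

## 1 Introduction

Diffusion methods such as Feature Propagation [2] estimate a missing feature from the values at nearby nodes. When the nodes are people divided into two groups, these estimates can change the gap between the group means. Subramonian, Chang and Sun [1] name this gap the **discrimination risk**. Their main theorem on graph imputation ([1, Theorem 2]) places the risk after $t$ iterations within $2(1+\alpha+\dots+\alpha^{t-1})\sigma$ of $\alpha^t$ times the initial risk. Here $\alpha$ is a **contraction coefficient** and $\sigma$ is the **maximal deviation** of the initial features.

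The proof in [1] bounds the update separately on four classes of nodes, averages these bounds over each group, and subtracts to obtain a two-sided recursion. It then unrolls the recursion and controls its error terms by a convex hull argument. We show that the convex hull argument, together with $\alpha\le1$, already proves the theorem (Theorem 1). The case analysis and the recursion for the risk can both be dropped.

The meaning of $\sigma$ needs care. The definition in [1] requires it to dominate differences *within* each group, whereas the convex hull argument concerns differences between *all* nodes. To see that this matters, take the path $1-2-3$ with groups $\{1\}$ and $\{2,3\}$ and values $(1,0,0)$, and let only the middle value be unknown. One iteration produces $(1,\frac12,0)$, after which nothing changes. The risk therefore stays at $\frac34$. Yet $\alpha=\frac34$ and each group starts out constant, so the within-group reading predicts that the risk tends to zero.

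The within-group reading thus cannot be proved in general. We prove a corrected version for all graphs, and deduce a necessary and sufficient condition for the uncorrected one (Theorem 2). We also recover the stepwise estimate used in [1], with an improved constant (Theorem 3). Neither result is needed for Theorem 1.

## 2 Related work

**Group means under aggregation** The closest work is [1], whose proof is the only earlier one we know for these bounds. It builds on the estimate for a single aggregation step by Li et al. [3, Theorem 4.1]. The idea of separating group-level values from within-group deviations, which we use in Lemma 1, comes from these two papers. Kose and Shen [4] and Kariotakis and Konar [5] use related decompositions to bound the disparity of graph neural network predictions.

**Stochastic matrices** The fact that averaging cannot enlarge the range of a vector is the classical discrete maximum principle (see, e.g., [6]), and it already appears in [1, Section A.4]. Our observation is that it makes the remainder of that proof unnecessary. Replacing a Markov chain by a chain on groups of states is the subject of lumpability [7]. Michel and Siegle [8, Theorem 4] bound the error of such a replacement by summing one-step errors, and the proof of our Theorem 3 follows the same pattern.

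## 3 Overview of mean aggregation imputation

Let $V$ be a finite set of nodes, partitioned into nonempty groups $Q$ and $R$. A second partition separates the nodes $K$ with a known feature from the nodes $U$ with an unknown one. We treat one feature. For several features, the results apply to each separately.

**Definition 1 (Mean Aggregation Imputation [1])** Fix a right-stochastic matrix $T$, an invertible diagonal matrix $M$, and $\beta\in[0,1]$. Let $B$ be diagonal, with entries $\beta$ on $K$ and $1$ on $U$. The features $X^{(t)}$, rescaled as $x^{(t)}:=MX^{(t)}$, evolve by

$$x^{(t+1)}=BTx^{(t)}+(I-B)x^{(0)}.\tag{1}$$

For a graph with adjacency matrix $A$ and degree matrix $D$, Feature Propagation is the case $T=D^{-1}A$, $M=D^{-1/2}$, $\beta=0$.

**Definition 2 (Risk and Contraction Coefficient [1])** Set

$$g(x):=\frac1{|Q|}\sum_{q\in Q}x_q-\frac1{|R|}\sum_{r\in R}x_r,\qquad \tilde{\mathcal R}^{(t)}:=|g(x^{(t)})|,$$

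$$p_Q:=\frac1{|Q|}\sum_{q\in Q}\sum_{r\in R}(BT)_{qr},\qquad p_R:=\frac1{|R|}\sum_{r\in R}\sum_{q\in Q}(BT)_{rq},\qquad \alpha:=|1-p_Q-p_R|.$$

In the notation of [1], $p_Q=(T_{R\to Q\cap U}+\beta T_{R\to Q\cap K})/|Q|$, and symmetrically for $p_R$.

## 4 Discrimination risk and the range of the features

**Theorem 1 (Theorem 2 of [1], with maximal deviation taken over all nodes)** Let $\sigma:=\max_{u,v\in V}|x^{(0)}_u-x^{(0)}_v|$. Then $\alpha\le1$, and for every $t\ge0$:

$$\max\Big\{\alpha^t\tilde{\mathcal R}^{(0)}-2\Big(\sum_{j=0}^{t-1}\alpha^j\Big)\sigma,\;0\Big\}\le\tilde{\mathcal R}^{(t)}\le\alpha^t\tilde{\mathcal R}^{(0)}+2\Big(\sum_{j=0}^{t-1}\alpha^j\Big)\sigma,\tag{2}$$

$$\alpha<1\implies\limsup_{t\to\infty}\tilde{\mathcal R}^{(t)}\le\frac{2\sigma}{1-\alpha}.\tag{3}$$

In fact, the following stronger bounds hold for every $t$:

$$\tilde{\mathcal R}^{(t)}\le\sigma,\qquad\big|\tilde{\mathcal R}^{(t)}-\alpha^t\tilde{\mathcal R}^{(0)}\big|\le\sigma.\tag{4}$$

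The proof is in Section A.1. Where [1] writes a limit in (3), we write a limit superior. This gives the same assertion whenever the limit exists. Section A.5 shows that the limit need not exist, and that both bounds in (4) can be attained.

The proof also explains why the theorem is easy. For $t\ge1$, the lower bound in (2) equals $0$ and the upper bound is at least $2\sigma$, while the risk never exceeds $\sigma$. To detect the influence of graph structure, one needs a finer measure of deviation.

## 5 Discrimination risk and the spread within groups

Define the **within-group spread** $w(x)$ as the largest value of $|x_u-x_v|$ with $u$ and $v$ in the same group. The smallest $\sigma$ permitted by the definition in [1] is $w(x^{(0)})$. For this choice, the upper bound, the lower bound and the limit bound can each fail (Section A.5). The following lemma gives a replacement. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_Q$ for the indicator of $Q$.

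**Lemma 1** Let $P$ be right-stochastic and let $a:=|g(P\mathbf 1_Q)|$. Then $a\le1$, and every vector $x$ satisfies

$$\big|\,|g(Px)|-a\,|g(x)|\,\big|\le(1+a)\,w(x).$$

Section A.2 contains the proof. We apply the lemma once, to the whole run of the algorithm. Put

$$P_0:=I,\qquad P_{t+1}:=BTP_t+I-B,\qquad \alpha_t:=|g(P_t\mathbf 1_Q)|.$$

Thus $\alpha_t$ is the risk after $t$ iterations started from $\mathbf 1_Q$, and one extra run of the imputation computes it.

**Theorem 2 (Initial Spread)** We have $\alpha_1=\alpha$, and for every $t\ge0$:

$$\big|\tilde{\mathcal R}^{(t)}-\alpha_t\tilde{\mathcal R}^{(0)}\big|\le(1+\alpha_t)\,w(x^{(0)})\le2\,w(x^{(0)}).\tag{5}$$

Consequently, with $\sigma$ replaced by $w(x^{(0)})$:

1. For a given $t$, (2) holds for all initial features if and only if $\alpha_t=\alpha^t$.
2. If $\alpha<1$, then (3) holds for all initial features if and only if $\alpha_t\to0$.

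This is proved in Section A.3. The within-group statement is therefore repaired by using $\alpha_t$ in place of $\alpha^t$, and its error term then no longer accumulates.

One can instead keep $\alpha^t$ and measure the spread at every iteration. This works for the update

$$x^{(t+1)}=BTx^{(t)}+(I-B)x^{(t)},\tag{6}$$

which is the one used in the node-by-node calculations of [1, Section A.4]. It agrees with (1) when $\beta=0$, because known values never change, and when $\beta=1$, because $B=I$.

**Theorem 3 (Running Spread)** Suppose the iterates satisfy (6). Then

$$\big|\tilde{\mathcal R}^{(t)}-\alpha^t\tilde{\mathcal R}^{(0)}\big|\le(1+\alpha)\sum_{j=0}^{t-1}\alpha^{t-1-j}\,w(x^{(j)}).$$

In particular, (2) and (3) hold with $\sigma$ replaced by $\sup_j w(x^{(j)})$.

The proof appears in Section A.4. For every $\beta\in(0,1)$, the conclusion can fail if the iterates follow (1) instead (Section A.5).

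## 6 Conclusion

With deviation measured over all nodes, the risk bounds of [1] follow directly from the maximum principle. With deviation measured within groups, they are false in general, and (5) is a valid substitute for every $T$ and $\beta$. As in [1, Theorem 2], all bounds concern two groups and the rescaled features $MX^{(t)}$. The counterexamples do not affect the fair imputation algorithm of [1], whose analysis does not use these bounds.

## A Proofs

### A.1 Proof of Theorem 1

The matrix $BT$ is nonnegative with row sums at most $1$. Hence $p_Q,p_R\in[0,1]$, and $\alpha\le1$.

The entries of $x^{(0)}$ lie in an interval $J$ of length $\sigma$. By (1), each entry of $x^{(t+1)}$ is a convex combination of entries of $x^{(t)}$ and $x^{(0)}$. So all entries, and therefore both group means, remain in $J$. It follows that $\tilde{\mathcal R}^{(t)}$ and $\alpha^t\tilde{\mathcal R}^{(0)}$ both lie in $[0,\sigma]$, which gives (4).

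For $t\ge1$, (4) implies (2) because $\sum_{j<t}\alpha^j\ge1$. For $t=0$, (2) is an equality. Finally, (3) follows from $\tilde{\mathcal R}^{(t)}\le\sigma$. ∎

### A.2 Proof of Lemma 1

Let $\lambda:=g(P\mathbf 1_Q)$. The entries of $P\mathbf 1_Q$ lie in $[0,1]$, so $a=|\lambda|\le1$.

The linear functional $y\mapsto g(Py)-\lambda g(y)$ vanishes at $\mathbf 1$ and at $\mathbf 1_Q$. It therefore vanishes at every vector that is constant on each group. Form $e$ from $x$ by subtracting, on each group, the minimum of $x$ over that group. The entries of $e$, and hence those of $Pe$, lie in $[0,w(x)]$. Thus

$$\big|\,|g(Px)|-a|g(x)|\,\big|\le|g(Px)-\lambda g(x)|=|g(Pe)-\lambda g(e)|\le(1+a)\,w(x).\qquad∎$$

### A.3 Proof of Theorem 2

By induction, $P_t$ is right-stochastic and $x^{(t)}=P_tx^{(0)}$. Lemma 1 with $P=P_t$ gives (5).

The matrices $P_1$ and $BT$ agree off the diagonal. So $P_1\mathbf 1_Q$ has mean $1-p_Q$ on $Q$ and mean $p_R$ on $R$, which shows that $\alpha_1=\alpha$.

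If $\alpha_t=\alpha^t$, then (5) implies (2) for $t\ge1$, and the case $t=0$ is an equality. If $\alpha_t\to0$, then (5) gives $\limsup_t\tilde{\mathcal R}^{(t)}\le w(x^{(0)})$, which implies (3).

For the converses, take $x^{(0)}=\mathbf 1_Q$, which is possible because $M$ is invertible. Then $w(x^{(0)})=0$, $\tilde{\mathcal R}^{(0)}=1$ and $\tilde{\mathcal R}^{(t)}=\alpha_t$. Hence (2) forces $\alpha_t=\alpha^t$, and, when $\alpha<1$, (3) forces $\alpha_t\to0$. ∎

### A.4 Proof of Theorem 3

Update (6) reads $x^{(j+1)}=P_1x^{(j)}$. Since $\alpha_1=\alpha$, Lemma 1 gives

$$\big|\tilde{\mathcal R}^{(j+1)}-\alpha\tilde{\mathcal R}^{(j)}\big|\le(1+\alpha)\,w(x^{(j)}).$$

Apply this to each term of the identity

$$\tilde{\mathcal R}^{(t)}-\alpha^t\tilde{\mathcal R}^{(0)}=\sum_{j=0}^{t-1}\alpha^{t-1-j}\big(\tilde{\mathcal R}^{(j+1)}-\alpha\tilde{\mathcal R}^{(j)}\big).$$

This proves the stated bound. Then (2) follows from $1+\alpha\le2$, and (3) follows by letting $t\to\infty$. ∎

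### A.5 Counterexamples and tightness

Each example uses update (1) on an unweighted graph, with $T=D^{-1}A$, $M=D^{-1/2}$ and $x^{(0)}=\mathbf 1_Q$. In each, $\tilde{\mathcal R}^{(0)}=1$ and $w(x^{(0)})=0$.

**Initial spread** Take the path $1-2-3$ with $Q=\{1\}$ and $\beta=0$. For both choices of $K$ below, $p_Q=0$ and $p_R=\frac14$, so $\alpha=\frac34$. With $\sigma=w(x^{(0)})$, (2) would give $\tilde{\mathcal R}^{(2)}=\frac9{16}$, and (3) would give $\tilde{\mathcal R}^{(t)}\to0$.

- If $K=\{1,3\}$, then $x^{(t)}=(1,\frac12,0)$ and $\tilde{\mathcal R}^{(t)}=\frac34$ for all $t\ge1$. The upper bound and the limit bound fail.
- If $K=\{1\}$, then $x^{(2)}=(1,\frac12,\frac12)$ and $\tilde{\mathcal R}^{(2)}=\frac12$. The lower bound fails.

In both cases $w(x^{(1)})=\frac12>w(x^{(0)})$. So the step $\tilde\sigma^{(t)}\le\tilde\sigma^{(0)}$ in [1, Section A.4], which is valid for the range, fails for the within-group spread.

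**Running spread** Take a single edge with $Q=\{1\}$, $K=\{1,2\}$ and $0<\beta<1$. Then $\alpha=|1-2\beta|<1$, and $w(x^{(t)})=0$ for all $t$. However, $g(x^{(t+1)})=-\beta g(x^{(t)})+1-\beta$, so $\tilde{\mathcal R}^{(t)}\to\frac{1-\beta}{1+\beta}>0$. Hence Theorem 3 does not extend to update (1).

**Tightness and oscillation** Take two disjoint edges $\{1,2\}$ and $\{3,4\}$ with $Q=\{1,3\}$, $K=\{1,2\}$ and $\beta=0$. Then $p_Q=p_R=\frac12$, so $\alpha=0$, and the range is $\sigma=1$. Nodes $3$ and $4$ exchange values at every iteration, so the risk alternates between $1$ and $0$. It has no limit, and both bounds in (4) are equalities at $t=2$.
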